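# Approximation algorithms that cannot be anti-differentiated: A case study with hypergraph cuts, parity, and Gaussian elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithmic anti-derivative of a procedure is an optimization problem that the procedure solves exactly. We ask whether every approximation algorithm can be traded for one of comparable quality that has an anti-derivative. Assuming that learning parity with low noise is hard, we show that it cannot, and we classify all hypergraph $s,t$-cut problems accordingly. Each is a graph min-cut up to a constant factor, is NP-hard to approximate at all, or is a parity problem. For parity problems on $n$ vertices, Gaussian elimination achieves ratio $O(n)$ whatever the weights. Yet when the weights vary by a polynomial factor $W$, every efficient procedure with an anti-derivative has ratio at least $W/n^2$. This is within $O(n^3)$ of the ratio obtained by ignoring the weights. The same bound holds for the integrality gap of every convex relaxation that can be solved in polynomial time, regardless of its size or form.

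## 1. Introduction

A fast heuristic is easier to reason about once we know which objective it optimizes. Gleich & Mahoney (2014) called the search for that objective *algorithmic anti-differentiation*. They showed that PageRank solves a 2-norm version of min-cut, and that the push procedure solves the same problem with a 1-norm penalty. Such characterizations have since been used to design local algorithms for graphs and hypergraphs (Fountoulakis et al., 2019; Liu et al., 2021). Behind them lies the broader thesis that approximate computation is a form of regularization (Mahoney, 2012).

We study how far that thesis extends. A particular heuristic may lack an anti-derivative for a superficial reason, so the useful question allows us to change the algorithm. *If a problem has a good approximation algorithm, must it have a comparably good one that exactly solves a relaxed or regularized problem?* We require only that the weights enter this problem linearly, as they do in the examples above. The regularizer need not be convex, computable, or known.

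The answer is no, already for a standard problem one step away from min-cut. An edge of a graph is penalized when an odd number of its two endpoints lie on the source side. Apply the same rule to hyperedges with four vertices. Gaussian elimination approximates the resulting problem within $O(n)$. Under a well-studied cryptographic assumption, no efficient procedure with an anti-derivative achieves *any* polynomial ratio. Theorem 1 identifies exactly which hypergraph cut problems behave this way.

We first integrate the procedure to obtain a concave function of a weighted system of equations (Section 3.1). We next show that no efficient test separates systems with many short "paths" from systems with several small "cuts" (Section 3.2). We then alternate between these two kinds of system (Section 3.3). Paths let us spread weight without lowering the concave function, while cuts certify that the true optimum has fallen. Only the equations in the cuts need to be copied in the next round, so the gap grows much faster than the instance.

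Three lines of earlier work are closest. First, parity equations defeat the sum-of-squares hierarchy (Grigoriev, 2001; Schoenebeck, 2008) and polynomial-size semidefinite relaxations (Lee et al., 2015; Thapper & Živný, 2018). Those bounds are unconditional, but they do not cover large relaxations solved by combinatorial means. The distinction matters, since Theorem 3 gives an exactly solvable surrogate that detects every inconsistent parity system.

Second, the problem is a form of nearest codeword, which is hard to approximate (Arora et al., 1997; Alekhnovich, 2003). Such hardness applies to all algorithms, so it cannot exceed the ratio that Gaussian elimination achieves. We borrow from Alekhnovich the use of sparse vectors hidden in a code and in its dual.

Third, exact optimization of a fixed regularized objective is central to truthful mechanism design (Lavi & Swamy, 2011). The closest impossibility results there concern optimization over subsets of the feasible solutions (Nisan & Ronen, 2007), submodular valuations (Dobzinski & Vondrák, 2012), or black-box transformations (Chawla et al., 2012). In the direction opposite to ours, Feige & Jozeph (2015) construct relaxations whose gap no efficient rounding can match.

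## 2. Notation and background

We use the hypergraph cut model of Veldt et al. (2022). A *splitting function* is a map $g:\{0,1\}^a\to\mathbb Q_{\ge0}$ that vanishes at $0$ and is unchanged when all bits are flipped. Its *zero set* is $Z(g)=\{z:g(z)=0\}\subseteq\mathbb F_2^a$. Fix a finite family $\Gamma$ of splitting functions, scaled so that all nonzero values lie in $[1,G]$. Implicit constants may depend on $\Gamma$.

A hypergraph has $n$ vertices, including $s$ and $t$, and a list $E$ of hyperedges. Each hyperedge $e$ is a tuple of vertices with a function $g_e\in\Gamma$. A tuple may repeat a vertex, as happens when labeled vertices are merged into $s$ and $t$. Given positive weights $w$, the cut problem is

$$\mathrm{OPT}(w)=\min\Big\{\sum_{e\in E}w_e\,g_e(z_e)\;:\;z\in\{0,1\}^n,\ z_s=1,\ z_t=0\Big\}.\tag{1}$$

Let $\mathcal C_W$ be the cone of positive rational vectors $w$ with $\max_e w_e\le W\min_e w_e$.

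**Definition 1** A *procedure* takes a hypergraph and $w\in\mathcal C_W$ and, in polynomial time, outputs nonnegative *charges* $x(w)\in\mathbb R^E$. It has *ratio* $\rho\ge1$ if

$$\mathrm{OPT}(w)\le\langle w,x(w)\rangle\le\rho\,\mathrm{OPT}(w)$$

for all $w$. It has an *anti-derivative* if each hypergraph has a function $R:\mathbb R^E_{\ge0}\to\mathbb R\cup\{\infty\}$ such that, for all $w$, the vector $x(w)$ is a solution, of finite value, of

$$\text{minimize}\quad\langle w,x\rangle+R(x).\tag{2}$$

For a randomized procedure, $x(w)$ is the expected output, and we require the entries of each output to be bounded by a polynomial in $|E|$ and $W$.

The charges may be the penalties of a cut, the expected penalties of a random cut, or rescaled values from a relaxation. Every objective $\sum_e w_e f_e(z)+R'(z)$ with $f_e\ge0$ has the form (2): take $R(x)=\inf\{R'(z):f(z)=x\}$. Because degrees are linear in the weights, this includes the min-cut, PageRank, and push objectives of Gleich & Mahoney, with their parameters held fixed. Some restriction on how $w$ enters is needed, since any output $x(w)$ trivially minimizes $\|x-x(w)\|$.

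**Definition 2** A *surrogate with gap* $\rho\ge1$ is a concave, nondecreasing function $V$ on $\mathcal C_W$ with $\mathrm{OPT}\le V\le\rho\,\mathrm{OPT}$. It is *tractable* if, whenever $\|w\|_\infty\le2$, we can estimate $V(w)$ within $\pm\eta$ with probability $2/3$ in time polynomial in the input length, $W$, and $1/\eta$.

For example, let $Q\subseteq\mathbb R^E_{\ge0}$ be a relaxation of (1) with integrality gap $\rho\le W$. If linear functions can be minimized over $Q$ in polynomial time, then $V(w)=\rho\min_{x\in Q}\langle w,x\rangle$ is a tractable surrogate.

If P = NP, then (1) is itself tractable, so a lower bound needs an assumption. We use learning parity with noise. Let $A\in\mathbb F_2^{4d\times d}$, $\xi\in\mathbb F_2^d$, and $u\in\mathbb F_2^{4d}$ be uniform. Let $\nu\in\mathbb F_2^{4d}$ have independent entries, each equal to 1 with probability $k/d$. We say that $\mathrm{LPN}(d,k)$ is *$T$-hard* if no circuit of size $T$ distinguishes $(A,A\xi+\nu)$ from $(A,u)$ with advantage $1/d$.

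**Assumption 1** For all constants $0<\delta<1/2$ and $c>0$, $\mathrm{LPN}(d,\lceil d^\delta\rceil)$ is $d^c$-hard for large $d$.

**Assumption 2** For some constant $C$, $\mathrm{LPN}(d,\lceil\log^Cd\rceil)$ is $d^{\log d}$-hard for large $d$.

Assumptions of the first kind go back to Alekhnovich (2003). The second is stronger, and its polylogarithmic noise regime is studied by Brakerski et al. (2019). The best known attacks in these regimes take time exponential in $k$ (Canto Torres & Sendrier, 2016).

## 3. Main theoretical results

A zero set is closed under complement. If it is also closed under coordinatewise AND, then it is a linear subspace of $\mathbb F_2^a$. The three cases below are therefore exclusive and exhaustive.

**Theorem 1** *Let $\Gamma$ be a finite family of splitting functions.*

1. *Suppose every zero set is closed under AND. Then a procedure with an anti-derivative has ratio $O(1)$ for all weights.*

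2. *Suppose every zero set is a subspace, but some zero set is not closed under AND. Then a polynomial-time algorithm has ratio $O(n)$ for all weights, and a procedure with an anti-derivative has ratio $O(nW)$.*

   *Under Assumption 1, for $W=n^c$ with any constant $c\ge1$, every procedure with an anti-derivative has ratio at least $W/n^2$ for infinitely many $n$. The same bound holds for the gap of every tractable surrogate. Under Assumption 2, these bounds hold up to $W=n^{\gamma\log n/\log\log n}$ for some $\gamma>0$.*

3. *Suppose some zero set is not a subspace. Then deciding whether $\mathrm{OPT}(w)=0$ is NP-hard, so achieving any finite ratio is NP-hard.*

The division into cases comes from the classical theory of constraint satisfaction (Schaefer, 1978; Khanna et al., 2001). The new assertion is the lower bound in case 2, which occupies Sections 3.1–3.3.

### 3.1. Relating anti-derivatives to parity systems

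The first step is the envelope formula familiar from mechanism design (Rochet, 1987). It recovers the optimal value of (2), up to an additive constant, without knowing $R$.

**Lemma 1** *A procedure with an anti-derivative and ratio $\rho\le W$ yields a tractable surrogate with gap $\rho$.*

**Proof** Let $U(w)$ be the optimal value of (2). It is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. Fix $w$ and put $h(\alpha)=\langle w,x(\alpha w)\rangle$ for rational $\alpha>0$. Then $\mathrm{OPT}(w)\le h(\alpha)\le\rho\,\mathrm{OPT}(w)$. Using each optimizer as a candidate in the other problem gives, for $\alpha<\beta$,

$$(\beta-\alpha)h(\beta)\le U(\beta w)-U(\alpha w)\le(\beta-\alpha)h(\alpha).\tag{3}$$

As $\alpha\downarrow0$, the value $U(\alpha w)$ decreases to $\inf R$. By (3) with $\beta=1$, this infimum is finite, and $V=U-\inf R$ satisfies $V\le\rho\,\mathrm{OPT}$. Also $V(w)\ge h(1)\ge\mathrm{OPT}(w)$.

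Sum (3) over the grid $1/T,2/T,\dots,1$ and use $0\le V(w/T)\le\rho\,\mathrm{OPT}(w)/T$. This gives

$$\Big|V(w)-\frac1T\sum_{i=1}^Th(i/T)\Big|\le\frac{\rho\,\mathrm{OPT}(w)}T.$$

When $\|w\|_\infty\le2$ we have $\mathrm{OPT}(w)\le2G|E|$, so polynomially many grid points suffice. Each $h(i/T)$ is obtained from one run of a deterministic procedure, or estimated from polynomially many runs of a randomized one. ∎

We next transfer $V$ to linear equations written without coordinates.

**Definition 3** A *system* $\Phi$ consists of an $\mathbb F_2$-vector space $X$, a nonzero *target* $\tau\in X$, and a list of *equations* $v_i\in X$ with rational weights $c_i\in[0,1]$. An *assignment* is a linear functional $y$ on $X$ with $y(\tau)=1$. It *violates* $v_i$ if $y(v_i)=1$. The least total weight violated by an assignment is $\mathrm{val}(\Phi)$.

An *extension* of $\Phi$ is obtained by applying an injective linear map to the target and the equations, adding equations of weight zero, and reordering the list.

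The target represents the contradiction $0=1$. Any set of equations that sums to it is inconsistent.

**Lemma 2** *Let $\Gamma$ be in case 2. For each $d\ge2$ there is a hypergraph $\mathcal H_d$, with $d^5\le n=O(d^5)$, that has the following property. Let $V$ be a tractable surrogate with gap $\rho\le W$, and let $\theta$ be rational with $8d^5/W\le\theta\le1$. Then there is a function $F$, defined on all systems of dimension at most $d^2$ with at most $d^3$ equations, such that:*

*(a) $\mathrm{val}(\Phi)\le F(\Phi)\le\rho G\,(2\,\mathrm{val}(\Phi)+\theta)$;*

*(b) $F$ is concave and nondecreasing in the weights;*

*(c) $F$ is unchanged by extension;*

*(d) $F$ can be estimated within $\pm\eta$, with probability $0.9$, in time polynomial in $d$, $W$, $1/\eta$, and the bit lengths of $\Phi$ and $\theta$.*

**Proof** Choose a zero set $Z$ that is not closed under AND. It contains the all-ones vector, so every word of $Z^\perp$ has even weight. The words of minimal nonempty support span $Z^\perp$. If they all had weight two, then $Z$ would be defined by equalities and hence closed under AND. Thus one has weight $h\ge4$. By minimality, the projection of $Z$ onto its support consists of exactly the even-weight vectors.

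After filling the other positions with fresh vertices, one hyperedge therefore expresses that $h$ bits sum to zero. Take two such hyperedges that share $h-2$ fresh vertices among these positions. If their remaining positions hold $(o_1,o_2)$ and $(o_3,o_4)$, they express $o_1+o_2+o_3+o_4=0$. Call this pair a *gadget*. Minimized over its fresh vertices, its penalty is zero when the relation holds, and otherwise lies in $[1,2G]$.

Put $D=d^2$. The hypergraph $\mathcal H_d$ has vertices $t,z_1,\dots,z_D$, where $z_D=s$, and it has $d^3$ *slots*. Each slot has private vertices $p_1,\dots,p_{D-1}$, and we put $p_0=p_D=t$. For each $i\le D$ and each bit $\beta$, the slot contains a gadget for

$$p_{i-1}+p_i+\beta z_i=0.$$

For $\beta=1$ use the pairs $(p_{i-1},p_i)$ and $(z_i,t)$. For $\beta=0$ use $(p_{i-1},z_i)$ and $(p_i,z_i)$. There are $4d^5$ hyperedges in all.

To *load* a vector $v\in\mathbb F_2^D$ into a slot with weight $c$, give weight $c$ to both hyperedges of the gadget with $\beta=v_i$, for every $i$. These $D$ relations can all be satisfied if $\sum_iv_iz_i=0$. Otherwise at least one fails, and all but one can be satisfied.

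Given $\Phi$, choose a uniformly random injective linear map $\lambda:X\to\mathbb F_2^D$ that sends $\tau$ to the last unit vector. Load the images of the equations, with their weights, into uniformly random distinct slots. Then add $\varepsilon=\theta/(4d^5)$ to the weight of every hyperedge. The resulting vector $w$ has entries in $[\varepsilon,2]$, so $w\in\mathcal C_W$. Define

$$F(\Phi)=\mathbb E\,V(w).$$

As the cut varies, the functional $v\mapsto\sum_i\lambda(v)_iz_i$ ranges over all assignments. Hence $\mathrm{val}(\Phi)\le\mathrm{OPT}(w)\le2G\,\mathrm{val}(\Phi)+G\theta$, which gives (a).

For fixed random choices, $w$ is an affine nondecreasing function of the weights of $\Phi$. This gives (b).

The invertible maps of $\mathbb F_2^D$ that fix the last unit vector act transitively on the possible maps $\lambda$. Thus the restriction of a uniform $\lambda$ to a subspace containing $\tau$ is again uniform. The slots of any sublist are also uniform, and equations of weight zero contribute nothing. This gives (c).

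Finally, $0\le V(w)\le\mathrm{poly}(d,W)$. Averaging independent estimates, each amplified by taking medians, gives (d). ∎

### 3.2. Relating noisy parity to paths and cuts

In a graph, max-flow distinguishes many disjoint $s,t$-paths from a small cut. We now show that the corresponding task for parity equations is hard. Fix the target $\tau_*=(0^d,1^d)\in\mathbb F_2^{2d}$.

**Definition 4** Let $M$ be a matrix with rows $a_1,\dots,a_m\in\mathbb F_2^{2d}$, and let $\ell,r,q$ be positive integers.

- A *path* is a set of $\ell$ indices whose rows are linearly independent and sum to $\tau_*$. The matrix is *wide* if it has $r$ disjoint paths.
- The *cut* of an assignment is the set of indices of the rows it violates. The matrix is *long* if it has $\ell$ linearly independent assignments whose cuts are disjoint and have total size at most $q$.

The same $\ell$ appears in both conditions. This is what will allow us to iterate.

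**Lemma 3** *Let $d$ be large, let $1\le k\le d^{1/100}$ be an integer, and put $q=1000k^2$. There are integers $m\le4d$, $\ell\le7k$, and $r$, with*

$$d^{1/4}\le r\le d^{1/3},$$

*for which the following holds. Suppose a randomized circuit of size $T$ accepts every wide matrix with probability at least $0.9$ and every long matrix with probability at most $0.1$. Then $\mathrm{LPN}(d,k)$ is not $(T+\mathrm{poly}(d))$-hard.*

**Proof** All noise vectors below are independent and have rate $k/d$. One of length $3d$ has weight at most $6k$ with probability at least $1/2$. We can therefore choose $\ell\le7k$ so that its weight is exactly $\ell-1$ with probability at least $1/(14k)$. Put

$$b=\lfloor d^{1/3}\rfloor,\qquad m=3d+b,\qquad r=\lceil b/(28k)\rceil.$$

*A wide distribution.* Let the first $3d$ rows form a uniform matrix $B$. For $i\le b$, let row $3d+i$ be $\tau_*+\nu_i^TB$, where $\nu_i$ is a noise vector. This row and the rows in the support of $\nu_i$ sum to $\tau_*$.

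By Chebyshev's inequality, at least $r$ of these sets have size $\ell$, with probability $1-o(1)$. The probability that any two supports meet is at most $3b^2k^2/d=o(1)$. A given set of size $\ell$ is linearly dependent with probability at most $2^{\ell-2d}$. So the matrix is wide with probability $1-o(1)$.

*A long distribution.* Take

$$M=[\,A\mid A\xi_1+\nu_1\mid\cdots\mid A\xi_\ell+\nu_\ell\mid A'\,],$$

where $A\in\mathbb F_2^{m\times d}$, $A'\in\mathbb F_2^{m\times(d-\ell)}$, and the $\xi_i$ are uniform. Let $y_i$ be $\xi_i$ followed by the $i$th unit vector of $\mathbb F_2^d$. These are linearly independent assignments, and $My_i=\nu_i$.

Their cuts have expected total size at most $28k^2$. The probability that any two meet is at most $4\ell^2k^2/d=o(1)$. By Markov's inequality, the matrix is long with probability at least $0.97-o(1)$.

The circuit thus distinguishes the two distributions with advantage at least $1/2$. We can pass from the wide distribution to the uniform one by replacing $b$ rows, one at a time. We can then pass to the long distribution by replacing $\ell$ columns. Some single replacement is detected with advantage at least $1/(2(b+\ell))$.

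A column replacement is an LPN challenge with $m$ samples, and we can generate the other columns ourselves. A row replacement similarly amounts to distinguishing $(B,\nu^TB)$ from $B$ paired with a uniform vector.

To reduce LPN to the latter task, keep the first $3d$ samples $(A,u)$ of a challenge. Let the columns of $B$ be a uniformly random basis of $\ker A^T$, and output $(B,u^TB)$. Up to statistical error $O(2^{-d})$, the matrix $A$ has full rank and $B$ is a uniform $3d\times2d$ matrix. If $u=A\xi+\nu$, then $u^TB=\nu^TB$. If $u$ is uniform, then $u^TB$ is uniform and independent of $B$.

In either case we obtain advantage greater than $1/d$. Fixing the best random bits gives a deterministic circuit. ∎

### 3.3. Relating paths and cuts to the gap

Substituting a hard instance into itself is a standard way to amplify a gap (Arora et al., 1997). Here each such substitution would multiply the size by $m$, and the gap would never overtake the size. Concavity lets us share most equations among the copies. The part that must be copied then grows only by a factor $q$, while its weights fall by the much larger factor $r$.

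**Theorem 2** *Let $\Gamma$ be in case 2, take $d,k,q$ as in Lemma 3, and suppose*

$$\log W\le\frac{\log^2d}{4\log q}.\tag{4}$$

*If the hypergraphs $\mathcal H_d$ have tractable surrogates with gap $\rho<W/n^2$, then $\mathrm{LPN}(d,k)$ is not $\mathrm{poly}(d,W)$-hard. The polynomial depends only on $\Gamma$ and the running time of the surrogate.*

**Proof** Suppose that LPN is hard for circuits of the size constructed below, and take $m,\ell,r$ from Lemma 3. Since $\rho\ge1$, we have $W>n^2\ge d^{10}$. Let $L\ge0$ be the largest integer with $8d^5r^L\le W$. From $r\ge d^{1/4}$ and (4),

$$2^L\le q^L\le d.\tag{5}$$

Take $F$ from Lemma 2 with $\theta=r^{-L}$.

Say that a system is *at stage $j$* if it has dimension at most $\ell+2dj$, has at most $m\ell q^j$ equations, and has linearly independent assignments $y_1,\dots,y_\ell$ such that its equations split into two lists:

- *shared* equations, which no $y_i$ violates;
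- at most $\ell q^j$ *active* equations, each of weight $r^{-j}$ and each violated by exactly one $y_i$.

By (5), these systems are in the domain of $F$ for $j\le L$ and large $d$. We construct a system $\Phi_j$ at each stage $j\le L$ with

$$F(\Phi_j)\ge2^{-j}.\tag{6}$$

For $\Phi_0$, take $X=\mathbb F_2^\ell$ with the all-ones target. The unit vectors are active equations of weight one, and the $y_i$ are the coordinate functionals. Since $\mathrm{val}(\Phi_0)=1$, property (a) gives (6).

*The next system.* Suppose we have $\Phi_j$ with $j<L$, and let $K=\bigcap_i\ker y_i$. Choose $u_1,\dots,u_{\ell-1}$ so that $y_{i'}(u_i)=1$ exactly when $i'=i$, and put $u_\ell=\tau+\sum_{i<\ell}u_i$. Every $y_i$ equals one at $\tau$, so $u_\ell$ has the same property. Therefore

$$X=K\oplus\mathrm{span}(u_1,\dots,u_\ell),\qquad\tau=u_1+\dots+u_\ell.$$

Each shared equation lies in $K$. Each active equation $\sigma$ has the form $h_\sigma+u_{i(\sigma)}$ with $h_\sigma\in K$.

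For any matrix $M$ with rows $a_1,\dots,a_m$, define a system $\Phi_j[M]$ on $K\oplus\mathbb F_2^{2d}$ with target $(0,\tau_*)$. Its equations are:

- $(h,0)$, with its old weight, for each shared equation $h$;
- $(h_\sigma,a_p)$, with weight $r^{-j-1}$, for each active $\sigma$ and each $p\le m$.

It has dimension at most $\ell+2d(j+1)$ and at most $2m\ell q^j\le m\ell q^{j+1}$ equations, so $F$ is defined on it.

*If $M$ is wide, then $F$ does not fall.* Let $P=(p_1,\dots,p_\ell)$ be a path. Consider the linear map that sends $h\in K$ to $(h,0)$ and $u_i$ to $(0,a_{p_i})$. It is injective and preserves the target. It sends the active equation $\sigma$ to the equation indexed by $(\sigma,p_{i(\sigma)})$.

Give these images weight $r^{-j}$, keep the weights of the shared equations, and give all other equations weight zero. This reweighting of $\Phi_j[M]$ is an extension of $\Phi_j$. By (c), its value under $F$ is $F(\Phi_j)$.

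Now average these reweightings over $r$ disjoint paths. The shared weights are unchanged, and every other weight is at most $r^{-j-1}$. Concavity and monotonicity give

$$F(\Phi_j[M])\ge F(\Phi_j)\ge2^{-j}.\tag{7}$$

*If $M$ is long, then $\Phi_j[M]$ is at stage $j+1$.* Extend the $\ell$ assignments of $M$ by zero on $K$. Declare $(h_\sigma,a_p)$ active when $p$ belongs to one of their cuts, and declare all other equations shared. The cuts are disjoint, so each active equation is violated by exactly one assignment. There are at most $q\cdot\ell q^j$ active equations, and no assignment violates a shared one.

*Some long matrix keeps $F$ large.* Suppose every long matrix had $F(\Phi_j[M])<2^{-j-1}$. Hard-wire $\Phi_j$ and its decomposition into a circuit. On input $M$, the circuit estimates $F(\Phi_j[M])$ within $2^{-j-3}$ and accepts if the estimate exceeds $\tfrac34\,2^{-j}$. By (d) and (5), it has size $\mathrm{poly}(d,W)$. By (7), it separates wide matrices from long ones, which Lemma 3 rules out. Hence some long $M$ has $F(\Phi_j[M])\ge2^{-j-1}$, and we take $\Phi_{j+1}=\Phi_j[M]$.

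At the last stage, $y_1$ violates only active equations, so $\mathrm{val}(\Phi_L)\le\ell q^Lr^{-L}$. Combining (a), (5), and (6),

$$\frac1d\le F(\Phi_L)\le\rho G(2\ell q^L+1)r^{-L}\le3\rho G\ell d\,r^{-L}.$$

The maximality of $L$ gives $r^L>W/(8d^5r)$. For large $d$ it follows that

$$\rho>\frac{W}{24G\ell r\,d^7}\ge\frac W{d^8}\ge\frac W{n^2},$$

a contradiction. ∎

**Remark 1** The hypergraph $\mathcal H_d$ depends only on $d$ and $\Gamma$, and the proof applies equally to surrogates computed by circuits. Unlimited time spent tailoring a regularizer to this hypergraph does not help, as long as the resulting solver has polynomial size.

**Remark 2** Each gadget can be replaced by the single equation it expresses. The bound therefore also holds for the weighted problem of violating as few equations modulo 2 as possible, with at most three variables per equation.

### 3.4. Completing the classification

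**Proof of Theorem 1** *Case 1.* A zero set closed under AND and complement consists of the vectors that are constant on the blocks of some partition. In each hyperedge $e$, join the positions of each block by a path, and let $\kappa_e(z)$ count the path edges cut by $z$. Then $\kappa_e$ and $g_e$ have the same zeros. Hence $g_e\le G\kappa_e\le Ga\,g_e$, where $a$ is the largest arity.

Minimize $\sum_ew_e\kappa_e(z)$ by a graph min-cut and report $x_e=G\kappa_e(z)$. This has ratio $Ga$. It solves (2) when $R$ is zero on all vectors of this form and infinite elsewhere.

*Case 2, upper bounds.* The conditions $g_e(z_e)=0$ are linear equations in $n-2$ unknowns. We apply the weight-reduction method of Bar-Yehuda & Even (1981). While the hyperedges of positive remaining weight are inconsistent, use Gaussian elimination to find at most $n$ of them that are inconsistent. Subtract their smallest remaining weight from each. Every step exhausts a hyperedge. At the end, return a cut with zero penalty on all hyperedges that still have positive weight.

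Let $\Delta$ be the sum of the step sizes. Every cut penalizes a member of each selected set, so $\mathrm{OPT}(w)\ge\Delta$. The returned cut costs at most $Gn\Delta$.

If we always run this algorithm with unit weights, its ratio on $\mathcal C_W$ is at most $GnW$. Its output no longer depends on $w$, so it solves (2) with $R$ finite only at that output.

*Case 2, lower bounds.* By Lemma 1, it suffices to treat surrogates. For $W=n^c$, take $k=\lceil d^\delta\rceil$ with $\delta=1/(200c)$. For large $d$ we have $W\le d^{6c}$ and $q\le d^{3\delta}$, so (4) holds. Theorem 2 and Assumption 1 give the bound.

Under Assumption 2, take $k=\lceil\log^Cd\rceil$, so that $\log q=O(\log\log d)$. For small enough $\gamma$, condition (4) holds whenever $W\le n^{\gamma\log n/\log\log n}$. Moreover, $\mathrm{poly}(d,W)\le d^{\log d}$ for large $d$, so Theorem 2 again applies.

*Case 3.* Schaefer (1978) proved that satisfiability of conjunctions of a fixed Boolean relation, with constants allowed, is NP-complete unless the relation is affine or is closed under AND, OR, or ternary majority. Let $Z$ be a zero set that is not a subspace. It contains $0$, so it is not affine. It is not closed under AND, and by complementation it is not closed under OR. It is not closed under majority, since $\mathrm{maj}(x,y,0)=x\wedge y$. The terminals supply the constants, and satisfiability is exactly the condition $\mathrm{OPT}(w)=0$. ∎

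The lower bound $W/n^2$ cannot persist for arbitrarily large $W$. Gaussian elimination does have an anti-derivative once we accept an exponential ratio.

**Theorem 3** *In case 2, a procedure with an anti-derivative has ratio $2^{O(|E|)}$ for all weights.*

**Proof** Write the zero-penalty conditions as $N=O(|E|)$ equations $Bz=b$, with at most $a$ per hyperedge. Give each equation the weight of its hyperedge. Let $P$ be a matrix whose kernel is the column space of $B$. Deleting a set $T$ of equations leaves a consistent system exactly when the columns of $P$ indexed by $T$ span $Pb$. If $Pb=0$, report zero charges. Otherwise consider

$$\text{minimize}\quad2^{N-|T|}\,w(T)\quad\text{over independent sets }T\text{ of columns that span }Pb.\tag{8}$$

Scan the columns by increasing weight, keeping each one that is independent of those already kept. Let $T_i$ be the first $i$ columns kept. By the matroid greedy theorem, $T_i$ is a lightest independent set of size $i$. Let $T_j$ be the first prefix that spans $Pb$, and let $\omega$ be the weight of its last column.

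Take a feasible $T$ of size $i$. If $i\ge j$, then $T_i$ is feasible and at least as good. If $i<j$, note that $T$ has a column of weight at least $\omega$, since all lighter columns lie in the span of $T_{j-1}$. Hence

$$w(T_j)\le w(T_i)+(j-i)\omega\le(1+j-i)\,w(T)\le2^{j-i}w(T),$$

and $T_j$ is at least as good. The best feasible prefix therefore solves (8) exactly.

Charge each hyperedge $G2^{N-|T|}$ for each of its equations in the chosen $T$. This minimizes $\langle w,x\rangle$ over a fixed set of charge vectors, so it solves a problem of the form (2). The charges dominate the penalties of a cut that satisfies the remaining equations. Conversely, the equations violated by an optimal cut weigh at most $a\,\mathrm{OPT}(w)$ and contain a feasible $T$. The ratio is thus at most $Ga2^N$. ∎

## 4. Illustrative examples

### 4.1. A failure that can be repaired

Join $s$ to a middle vertex by parallel edges 1 and 2, and join that vertex to $t$ by edge 3. Consider the heuristic that contracts edges from heaviest to lightest unless doing so would merge $s$ and $t$. It returns the cut $x=(1,1,0)$ on $w=(5,5,6)$, and the cut $x'=(0,0,1)$ on $w'=(7,1,6)$.

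If it solved (2), adding the two optimality inequalities would give

$$\langle w,x\rangle+\langle w',x'\rangle\le\langle w,x'\rangle+\langle w',x\rangle.$$

This reads $16\le14$, so the heuristic has no anti-derivative. On graphs we can simply replace it by min-cut. Theorem 1 says that parity problems admit no comparable replacement.

### 4.2. Hyperedges with four vertices

All three cases occur when hyperedges have four vertices and the penalty depends only on the sizes of the two sides.

| Penalty of a 1–3 split | Penalty of a 2–2 split | Zero set | Ratio of an unrestricted algorithm | Ratio with an anti-derivative |
|---|---|---|---|---|
| 1 | any fixed positive value | $\{0000,1111\}$ | $O(1)$ | $O(1)$ |
| 1 | 0 | even-weight vectors | $O(n)$ | between $W/n^2$ and $O(nW)$ |
| 0 | 1 | ten vectors, not a subspace | none finite | none finite |

*Table 1.* The three cases for polynomially bounded $W$, under Assumption 1. For example, with $W=n^{10}$, the middle row sets ratio $O(n)$ against ratio at least $n^8$.

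## 5. Discussion and Conclusion

Under the LPN assumption, a hypergraph cut problem admits an anti-derivative with polynomial ratio for all weights only when it is a graph min-cut up to a constant factor. For the remaining approximable problems, Gaussian elimination outperforms every tractable relaxation or regularized problem of the form (2) by more than any polynomial. The view of approximation as implicit regularization therefore has a limit within the family of cut problems.

The lower bound is conditional, and it relies on the optimal value being concave in the weights. It does not cover formulations that first adapt their constraints or regularizer to the weights, for example by sorting or thresholding them. For parity problems, it shows that some departure of this kind is necessary.

Two questions remain. For unrestricted weights, Assumption 2 and Theorem 3 place the best ratio between $n^{\Omega(\log n/\log\log n)}$ and $2^{O(|E|)}$, and we do not know which end is closer to the truth. We also do not know whether unit propagation for Horn constraints, which lies outside the symmetric cut model, meets the same obstruction.
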